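# The Exact Cost of Learning the Dynamic Vickrey–Clarke–Groves Mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a seller who learns the Vickrey–Clarke–Groves (VCG) mechanism over an unending sequence of auctions, in a market described by an unknown average-reward Markov decision process (MDP) without resets. The worst-case regret in such problems is known to be of order $T^{2/3}$. We ask how large the regret must be in a *given* market. We find the answer, with its leading constant, for communicating MDPs whose optimal allocations, with and without each bidder, are unique. The market enters through one explicit number $\Gamma$. The largest of the welfare, seller's and bidders' regrets can be held asymptotically to about $1.344\,(\Gamma T)^{2/3}$ in expectation, or to $\frac32(2\Gamma^2T^2\log\log T)^{1/3}$ along almost every sample path. No algorithm improves either bound outside a null set of markets. Our algorithm needs neither the horizon nor any parameter of the dynamics, and it is approximately truthful and individually rational. We also show that an algorithm within a constant factor of the optimum in every market must leave a gain of order $T^{2/3}$ to some misreport.

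## 1 Introduction

The VCG mechanism charges each bidder for the welfare that the other participants lose through her presence. Its prices therefore depend on allocations that are never made. This is harmless when all values are known. When they must be learned from experience, the seller has to make inefficient allocations for the sole purpose of computing prices, long after he has identified the efficient one.

Kandasamy et al. [11] showed that this forces worst-case regret of order $T^{2/3}$ after $T$ rounds in a static market, and Qiu et al. [16] obtained the same rate for episodic MDPs. Leon and Etesami [12] then introduced a market that responds to the allocations and never restarts. They defined its infinite-horizon VCG mechanism and, assuming that all transition probabilities are positive, learned it with regret $\widetilde{\mathcal O}(\epsilon T+T^{2/3})$. Here $\epsilon$ is the cost of a uniform floor on exploration, and the hidden factor grows as $\epsilon$ decreases.

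In this paper, we ask what it costs to learn the mechanism of one particular market. Worst-case bounds do not say which markets are expensive, or which inefficient allocations are worth making. They also do not say how small the regret can be kept along the single trajectory that an unending auction produces. There are three difficulties:

1. The seller samples adaptively and may trade welfare for price accuracy in any way.
2. Without resets, a sample costs him the trip to the state where it is taken, and the trip back.
3. Early rounds are charged at prices that later turn out to be inaccurate.

For the first, we construct a one-parameter perturbation of the market in which the seller's Fisher information is, to leading order, at most his welfare regret, whatever he does. For the second, we optimize over all dual solutions of the welfare linear program, which distribute the travel costs in different ways. For the third, the seller settles past pricing errors through a vanishing surcharge. Our contributions are as follows.

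- We define the constant $\Gamma$ and identify it with the value of an exploration problem over occupancy measures. It has a closed form under the assumption of [12], and an upper bound that does not involve the number of allocations (Theorem 1).
- We determine the optimal expected regret and the optimal almost-sure regret, with their leading constants (Theorems 2 and 3). The results hold for communicating MDPs, which relaxes the positivity assumption in a direction proposed in [12].
- Our algorithm limits the gain from misreporting to $T^{2/3+o(1)}$. We prove that this exponent cannot be lowered without losing instance optimality (Theorem 4).

### Related Works

The closest works are [11, 12, 16], discussed above. Their lower bounds, where present, concern the worst market, and their upper bounds carry logarithmic factors and factors polynomial in the problem size. To our knowledge, no instance-dependent constant and no sharp pathwise rate were known, even with one state. The offline benchmark goes back to the dynamic pivot mechanism [4].

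Several of our tools come from statistics. Sampling in proportion to the standard deviation divided by the square root of the cost is the classical Neyman allocation with costs [6]. Glynn, Johari and Rasouli [10] optimize the variance of a long-run average over occupancy measures. Simchi-Levi and Wang [19] establish the order of the trade-off between regret and estimation error in bandits. The local and almost-everywhere forms of our lower bounds follow the tradition of Hájek and Le Cam [20, Chapter 8]. Further connections are given in Appendix A.

**Notation:** We write $[n]=\{1,\dots,n\}$, $S=|\mathcal S|$, $A=|\mathcal A|$, and $x=(s,a)$ for a state–action pair. For $h:\mathcal S\to\mathbb R$, let $Ph(x)=\sum_{s'}P(s'|x)h(s')$. The span of $h$ is $\max h-\min h$. The variable $Z$ is standard normal, and
$$a_T=(2T^2\log\log T)^{1/3}.$$
The constants $C$ and those in $\mathcal O(\cdot)$ may depend on the market. The symbol $\widetilde{\mathcal O}$ also hides powers of a logarithm. An event indexed by $k$ holds *with overwhelming probability* (w.o.p.) if it fails with probability $\mathcal O(k^{-p})$ for every $p$.

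## 2 Problem Formulation

We use the model of [12]. There are $n$ bidders and a seller, who is player $0$. The set $\mathcal S$ of states and the set $\mathcal A$ of allocations are finite. When the seller chooses $a$ in state $s$, an outcome $\omega=(\xi_0,\dots,\xi_n,s')$ is drawn from a law $Q_x$, independently of the past. Its coordinates are independent. The reward $\xi_j$ has mean $r_j(x)$ and lies in $[0,1]$ for a bidder and in $[0,c_{\max}]$ for the seller. The next state $s'$ has law $P(\cdot|x)$.

We call $\mathcal M=(Q_x)_x$ a *market*, and we put $R=\sum_{j=0}^nr_j$, $R_{-i}=R-r_i$ and $\bar R=n+c_{\max}$.

**Assumption 1.** The kernel $P$ is communicating: each state can be reached from every other state under some policy.

This is weaker than the assumption $P(s'|x)\ge\alpha>0$ made in [12].

### 2.1 Offline Dynamic Auction With Known MDP

Let $g$ and $g_{-i}$ be the optimal long-run average rewards for $R$ and $R_{-i}$, and let $G=\sum_{i\in[n]}g_{-i}$. The infinite-horizon VCG mechanism follows a welfare-optimal policy and charges bidder $i$ the amount $g_{-i}-R_{-i}(x)$ at the pair $x$. The resulting average utilities are
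$$u_i^*=g-g_{-i}\quad(i\in[n]),\qquad u_0^*=G-(n-1)g .$$

### 2.2 Online Dynamic Auction With Unknown MDP

In round $t$, the seller observes $s^t$, chooses $a^t$ and charges payments $p_i^t$. These choices may be randomized and may depend on his history, and payments are assumed integrable. He then observes his reward $b_0^t=\xi_0^t$, the next state, and a report $b_i^t\in[0,1]$ from each bidder. Bidder $i$ is *truthful* if $b_i^t=\xi_i^t$ for all $t$. She is *stationary* if each report is a fresh draw from a law that depends only on $x^t$.

With truthful bidders, the realized welfare, seller's and bidders' regrets are
$$W_T=Tg-\sum_{t\le T}\sum_{j=0}^n\xi_j^t,\qquad Y_T=Tu_0^*-\sum_{t\le T}\Big(\xi_0^t+\sum_ip_i^t\Big),\qquad B_T=W_T-Y_T .$$
Fix $\kappa\ge\frac12$ and let $D_T=(Y_T-B_T)/2$. Our criterion is
$$L_T=\max\{\kappa W_T,Y_T,B_T\}=\ell(W_T,D_T),\qquad \ell(w,d)=\frac w2+\max\Big\{\Big(\kappa-\frac12\Big)w,\ |d|\Big\}.\tag{1}$$
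The function $\ell$ is convex, Lipschitz, positively homogeneous, and nondecreasing in $w$ and $|d|$.

For $\kappa=n$, this is the criterion of [11, 16], up to martingale terms of order $\sqrt T$. For $\kappa=1$, the mean $\mathbb EL_T$ bounds the three regrets $\mathbb EW_T,\mathbb EY_T,\mathbb EB_T$ of [12]. Our lower bounds concern $L_T$ itself, in which an overcharge on one run is not offset by an undercharge on another.

It will be useful to write
$$D_T=T\chi-O_T,\qquad \chi=G-\Big(n-\frac12\Big)g,\tag{2}$$
where $O_T$ is a function of the seller's observations and payments.

As in [12], an algorithm is *approximately truthful* if a bidder's expected gain from misreporting is at most $o(T)$ when the others are stationary. It is *approximately individually rational* if a truthful bidder's expected total utility is at least $-o(T)$, whatever the others do.

## 3 Preliminaries

Let $\Delta(P)$ be the polytope of occupancy measures, that is, of probability vectors $\rho$ with
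$$\sum_a\rho(s,a)=\sum_xP(s|x)\rho(x)\quad\text{for all }s.$$
A *flow* is a strictly positive vector $\eta$, of any total mass, that satisfies the same equations. It induces the policy $\pi(a|s)\propto\eta(s,a)$, whose occupancy measure is $\eta/\|\eta\|_1$.

We use two standard facts about communicating MDPs [15, Chapters 8–9]. First, the optimal average reward for a reward function $r$ is $g(r)=\max_{\rho\in\Delta(P)}\langle\rho,r\rangle$ from every initial state. Second, there is an $h$ whose *gaps*
$$\gamma_h(x)=g(r)+h(s)-r(x)-Ph(x)$$
are nonnegative and vanish for at least one action in each state. Such an $h$ is a *Bellman solution*, and a deterministic policy that uses zero-gap actions is *greedy*. Any $h$ with $\gamma_h\ge0$ is a *dual solution*.

For every $h$, every $\rho\in\Delta(P)$ and every algorithm,
$$g(r)-\langle\rho,r\rangle=\langle\rho,\gamma_h\rangle,\qquad \sum_{t\le T}\big(g(r)-r(x^t)\big)=\sum_{t\le T}\gamma_h(x^t)+h(s^{T+1})-h(s^1)+M_T,\tag{3}$$
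where $M_T$ is a martingale with bounded increments. In particular, the gaps of a dual solution vanish on the support of an optimal $\rho$.

**Definition 1 (Regular market).** A market is *regular* if each of $R,R_{-1},\dots,R_{-n}$ has a unique maximizer in $\Delta(P)$. We denote the maximizers by $\rho^*,\rho_{-1},\dots,\rho_{-n}$, and the support of $\rho^*$ by $\mathcal X^*$.

The distance between two markets is the largest difference between their transition probabilities or between the first or second moments of their rewards. The neighborhood $\mathcal N_\epsilon(\mathcal M)$ consists of the markets within distance $\epsilon$ whose kernels have the same support as $P$.

To speak of almost every market, we use the *family generated by* $\mathcal M$. Its members are indexed by $\beta\in\mathbb R^{SA(n+1+S)}$ and given by
$$dQ_x^\beta(\omega)\propto\exp\Big(\sum_{j}\beta_{x,j}\,\xi_j+\beta_{x,s'}\Big)\,dQ_x(\omega).\tag{4}$$
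For example, a market with nondegenerate Bernoulli rewards generates all such markets with the same kernel support. In that case "almost every" has its usual meaning in terms of $(P,r)$, and almost every market is regular.

## 4 Offline Exploration Design

Fix a regular market, and let $h_{-i}$ be a dual solution for $R_{-i}$. Define
$$\psi_x(\omega)=\sum_{i=1}^n\rho_{-i}(x)\Big(\sum_{j\ne i}\xi_j+h_{-i}(s')-h_{-i}(s)-g_{-i}\Big),\qquad \sigma^2(x)=\mathrm{Var}_{Q_x}(\psi_x).\tag{5}$$
Each $\psi_x$ has mean zero. By Lemma 7, it does not depend on the choice of the $h_{-i}$, and it is the first-order effect on $G$ of an observation at $x$. Thus $N(x)$ samples of each pair determine $G$ with variance close to $\sum_x\sigma^2(x)/N(x)$.

**Definition 2 (Pricing complexity).**
$$\Gamma=\max_h\ \sum_x\sigma(x)\sqrt{\gamma_h(x)},\tag{6}$$
where $h$ ranges over the dual solutions for the welfare $R$.

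**Theorem 1.** *For a regular market, the following hold.*

1. *The maximum in (6) is attained, and*
$$\Gamma^2=\inf_{\rho\in\Delta(P),\ \rho>0}\ \big(g-\langle\rho,R\rangle\big)\sum_x\frac{\sigma^2(x)}{\rho(x)} .$$
2. *$\Gamma>0$ if and only if $\sigma(x)>0$ for some $x\notin\mathcal X^*$.*
3. *Let $V_i=\sum_x\rho_{-i}(x)\,\mathrm{Var}_{Q_x}\big(\sum_{j\ne i}\xi_j+h_{-i}(s')\big)$. Then $\Gamma\le\sum_{i=1}^n\sqrt{V_i\,u_i^*}$.*
4. *If $P\ge\alpha>0$, then all dual solutions have the same gaps $\gamma$, and*
$$\Gamma=\sum_x\sigma(x)\sqrt{\gamma(x)}\ \le\ \frac{n\bar R}{\alpha S}.$$

The proof is in Appendix C, and Appendix B contains examples.

**Remark 1.** Part 1 says that $\Gamma^2$ is the least possible product of welfare loss and price variance. In the setting of part 4, this product is minimized by sampling each suboptimal pair in proportion to $\sigma(x)/\sqrt{\gamma(x)}$. Only the at most $nS$ pairs used by the counterfactual policies receive positive weight. Sampling all suboptimal pairs equally often would replace $\Gamma^2$ by $(\sum\gamma)(\sum\sigma^2)$, with sums over those pairs, and this can be larger by any factor.

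## 5 Online Learning at the Optimal Cost With Unknown MDP

Two numerical constants will appear:
$$c_\kappa=\min_{w>0}\ \mathbb E\,\ell\big(w,Z/\sqrt w\big),\qquad \bar c_\kappa=\min_{w>0}\ \ell\big(w,1/\sqrt w\big).\tag{7}$$
Let $w^\circ$ and $\bar w$ be the respective minimizers. One finds $c_{1/2}=\frac32(2/\pi)^{1/3}$ and $c_1\approx1.344$. Also $\bar c_\kappa=\frac32$ for $\kappa\le\frac32$, and $\bar c_\kappa=\kappa(\kappa-\frac12)^{-2/3}$ otherwise.

The algorithm has two tunings. The *mean tuning* is $w_k=w^\circ$, and the *path tuning* is $w_k=\bar w\,(2\log\log(k+16))^{1/3}$. The lemmas of this section hold for both and are proved in Appendix D.

### 5.1 Regularized Design

For $\delta\in(0,1]$, let $\eta_\delta$ minimize the strictly convex function
$$F_\delta(\eta)=\sum_x\big(g-R(x)+\delta\big)\eta(x)+\sum_x\frac{\sigma^2(x)+\delta}{\eta(x)}\tag{8}$$
over flows, and put $\Gamma_\delta=F_\delta(\eta_\delta)/2$. In a market that is not regular, we compute $\sigma$ from primal and dual solutions chosen by a fixed measurable rule. The term $\delta/\eta(x)$ keeps every pair explored, as the shrunk polytope does in [12].

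**Lemma 1.**

(a) *We have $\delta\le\Gamma_\delta\le C$ and $\delta/C\le\eta_\delta\le C/\delta$, where $C$ depends only on $S,A,n,c_{\max}$ and a lower bound on the nonzero entries of $P$. At $\eta_\delta$, each of the two sums in (8) equals $\Gamma_\delta$.*

(b) *If $\mathcal M$ is regular, then $\limsup\Gamma_\delta(\mathcal M')\le\Gamma(\mathcal M)$ as $\delta\to0$ and $\mathcal M'\to\mathcal M$ with the same kernel support.*

(c) *Let $\mathcal M',\mathcal M''$ be at distance $d$ in a small neighborhood of a regular market. Let $\tilde\eta$ be the flow of $P'$ with the same mass and policy as $\eta_\delta''$. Then $|\Gamma_\delta''-\Gamma_\delta'|\le Cd/\delta$ and $\|\tilde\eta-\eta_\delta'\|_2^2\le Cd/\delta^5$.*

### 5.2 Learning in Episodes

Episode $k$ consists of the rounds $(k-1)^6<t\le k^6$. Its length is $l_k$, and we set $\delta_k=1/\log(k+2)$. At the start of an episode, the seller forms the *empirical market*, whose law at $x$ is the product of the empirical laws of the reports and next states seen at $x$. Hats denote quantities of this market.

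**Algorithm 1.** Set $z_i^{[0]}=0$ for each bidder. In episode $k$, if some pair is unvisited or $\hat P$ is not communicating, act uniformly at random, charge nothing, and keep $z_i^{[k]}=z_i^{[k-1]}$. Otherwise, charge the payments (10) below and run the following phases until the episode ends.

1. *Uniform phase.* Act uniformly at random for $k^2$ rounds.
2. *Design phase.* Let $\hat\zeta_k=w_k\,\hat\Gamma_{\delta_k}^{-1/3}\,\hat\eta_{\delta_k}$. Follow the policy induced by $\hat\zeta_k$ for $\lceil4k^3\|\hat\zeta_k\|_1\rceil$ rounds.
3. *Greedy phase.* Follow a greedy policy for $(\hat P,\hat R)$.

### 5.3 Payment Update

The *base payment* of bidder $i$ in round $t$ is $\hat g_{-i}-\hat R_{-i}(x^t)$, or zero if nothing is charged in that episode. Let $U^0_{i,t}$ be the sum of her reports minus her base payments over the first $t$ rounds. At the start of episode $k$, with $t=(k-1)^6$, the seller computes her balance
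$$z_i^{[k]}=U^0_{i,t}-t(\hat g-\hat g_{-i})+\frac1{2n}\Big(t\hat g-\sum_{\tau\le t}\sum_{j=0}^nb_j^\tau\Big)\tag{9}$$
and clips it to $\pm k^4e^{\sqrt{\log k}}$. During the episode he charges
$$p_i^t=\hat g_{-i}-\hat R_{-i}(x^t)+\frac{z_i^{[k]}-z_i^{[k-1]}}{l_k}.\tag{10}$$
The last term reprices the past at the current estimates and assigns half of the welfare loss to the bidders. It tends to zero, so the payments are uniformly bounded.

**Lemma 2.** *In any communicating market, and whatever the bidders do, the following hold w.o.p. in episode $k$.*

(a) *The kernel $\hat P$ has the support of $P$. The errors in $\hat P$, and in the first two empirical moments of the seller and of each stationary bidder, are $\widetilde{\mathcal O}(k^{-2})$.*

(b) *For every $m\le l_k$, the sum of $\hat R(x^t)$ over the first $m$ rounds of the episode is $m\hat g+\widetilde{\mathcal O}(k^3)$.*

(c) *If bidder $i$ is truthful, then over the same rounds $U_i^0$ changes by $m(\hat g-\hat g_{-i})+\widetilde{\mathcal O}(k^3)$.*

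For the next lemma, generate the outcomes from independent i.i.d. sequences $\omega_{x,1},\omega_{x,2},\dots$, with $\omega_{x,j}$ used at the $j$-th visit to $x$. In the true market, define
$$\zeta_k=w_k\Gamma_{\delta_k}^{-1/3}\eta_{\delta_k},\qquad \nu_K(x)=\Big\lceil\sum_{k\le K}4k^3\zeta_k(x)\Big\rceil,\qquad \Psi_K=\sum_{x\notin\mathcal X^*}\frac1{\nu_K(x)}\sum_{j\le\nu_K(x)}\psi_x(\omega_{x,j}).$$
The sample sizes $\nu_K(x)$ are deterministic.

**Lemma 3.** *Let the bidders be truthful, and let the true market lie in a small neighborhood of a regular market. Uniformly over this neighborhood, w.o.p., every round $T$ of episode $K$ satisfies*
$$W_T=\langle\nu_K,g-R\rangle+o(K^4),\qquad -D_T=K^6\big(\lambda\Psi_{K-1}+(1-\lambda)\Psi_{K-2}\big)+o(K^4),$$
*where $\lambda=(T-(K-1)^6)/l_K$.*

## 6 Main Results

The theorems of this section are proved in Appendices E, F and G. Statements about $L_T$ refer to truthful bidders.

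**Theorem 2.** *In every communicating market $\mathcal M$, Algorithm 1 has the following properties.*

1. *If $\mathcal M$ is regular, the mean tuning gives*
$$\lim_{\epsilon\downarrow0}\ \limsup_{T\to\infty}\ \sup_{\mathcal M'\in\mathcal N_\epsilon(\mathcal M)}\frac{\mathbb E_{\mathcal M'}L_T}{T^{2/3}}\le c_\kappa\Gamma^{2/3}.$$
2. *If $\mathcal M$ is regular, the path tuning gives $\limsup_TL_T/a_T\le\bar c_\kappa\Gamma^{2/3}$ almost surely.*
3. *With either tuning, $\mathbb EL_T\le T^{2/3+o(1)}$, whether or not $\mathcal M$ is regular.*
4. *With either tuning, a truthful bidder's expected total utility is at least $-T^{2/3+o(1)}$, whatever the others do.*
5. *With either tuning, if the other bidders are stationary, a bidder's expected gain from any reporting strategy is at most $T^{2/3+o(1)}$.*

**Theorem 3.**

1. *For every regular market $\mathcal M$, every $\epsilon>0$, and any algorithms, even ones that know $\mathcal M$ and $T$,*
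$$\liminf_{T\to\infty}\ \sup_{\mathcal M'\in\mathcal N_\epsilon(\mathcal M)}\frac{\mathbb E_{\mathcal M'}L_T}{T^{2/3}}\ge c_\kappa\Gamma^{2/3}.$$
2. *Fix an algorithm and a family of the form (4). At almost every regular market of the family,*
$$\limsup_{T\to\infty}\frac{\mathbb EL_T}{T^{2/3}}\ge c_\kappa\Gamma^{2/3},\qquad\text{and}\qquad\limsup_{T\to\infty}\frac{L_T}{a_T}\ge\bar c_\kappa\Gamma^{2/3}\ \text{ almost surely.}$$

Theorem 3 imposes no incentive constraint. Hence approximate truthfulness and individual rationality do not affect the leading constants. Truthfulness at the scale of the regret does.

**Theorem 4.** *Consider single-item auctions with one state and two bidders. Suppose that, for some finite $C_0$, an algorithm satisfies $\limsup_TT^{-2/3}\mathbb EL_T\le C_0\Gamma^{2/3}$ in every regular market. Then, in some regular market, one bidder has a stationary misreport whose expected gain $\mathrm{Gain}_T$ against a truthful opponent satisfies $\limsup_TT^{-2/3}\mathrm{Gain}_T>0$.*

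**Remark 2.** Suppose that all rewards are noisy and some bidder is pivotal, that is, $\rho_{-i}\ne\rho^*$. Then $\Gamma>0$ by Theorem 1. At almost every such market, every algorithm therefore has $\limsup_TL_T/T^{2/3}=\infty$ with probability one.

**Remark 3.** In a regular market with $P\ge\alpha$, the mean tuning with $\kappa=1$ bounds each of the three regrets of [12] by
$$(c_1+o(1))\Big(\frac{n\bar R\,T}{\alpha S}\Big)^{2/3}.$$
There is no linear term and no logarithm, and the leading term does not depend on $A$. The result is asymptotic: the $o(1)$ term depends on $S$, $A$ and the distance to a tie, and we have not optimized it.

## 7 Conclusion

We determined the cost of learning the infinite-horizon VCG mechanism in a regular communicating market, both in expectation and along the sample path. In both cases the market enters only through $\Gamma$, whose square is the least product of welfare loss and price variance. Two questions remain open. At markets with ties, the prices need not be differentiable, and we prove only the rate in Theorem 2(3). By Theorem 4, algorithms with manipulation gain $o(T^{2/3})$ cannot attain our constant everywhere, and it would be interesting to know which constants they can attain.

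## Appendix A. Other Related Works

**Instance-optimal learning in MDPs.** When only welfare matters, the optimal regret in an ergodic MDP is logarithmic, with a known constant [5]. Flow constraints on exploration along one trajectory appear in policy identification [1, 21]. The function (5) is built from the known influence function of the average reward of a fixed policy; see [13].

**Sequential estimation.** Efficiency bounds for adaptive designs are studied in [2]. The need for an iterated logarithm in sequential testing and in time-uniform estimation is shown in [9] and [8]. Here the sample sizes are also chosen by the algorithm and paid for in welfare, which leads to the exponent $1/3$.

**Truthful bandit auctions.** In pay-per-click auctions, deterministic exact truthfulness forces regret of order $T^{2/3}$ [3, 7]. Theorem 4 uses the standard monotonicity argument for a different obstruction: optimal exploration depends on the variance of a bidder's rewards, whereas her preferences depend only on their mean.

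## Appendix B. Examples

**Example 1 (Single item).** Let $S=1$ and $r_0=0$, and let the bidders' mean values be $v_1>v_2>v_3\ge\cdots$. Outside $\mathcal X^*$, the function $\sigma$ can be nonzero only at the allocation to bidder 2, where it equals the standard deviation $\sigma_2$ of her reward. Hence
$$\Gamma=\sigma_2\sqrt{v_1-v_2}.$$
The number of bidders plays no role. A closer runner-up makes learning cheaper, which is the opposite of what happens to the welfare regret of a bandit.

**Example 2 (Travel costs).** There are two states and one bidder. In state 0, action *stay* gives the bidder 1 and remains there, while *go* gives nothing and moves to state 1. In state 1 both actions return to state 0. The first gives the seller a Bernoulli$(\frac12)$ reward, and the second gives nothing.

Then $g=1$, and $\sigma$ vanishes except at the Bernoulli pair, where it is $\frac14$. With $h(0)=0$, the dual solutions are $h(1)\in[-\frac12,1]$, and the gap of that pair is $\frac12+h(1)$. The Bellman solution $h(1)=-\frac12$ would give zero in (6), but $\Gamma=\frac14\sqrt{3/2}$. So the maximum in (6) is needed.

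## Appendix C. Proof of Theorem 1

**Part 1.** Call the infimum $J$. By (3) and the Cauchy–Schwarz inequality, $\sum_x\sigma(x)\sqrt{\gamma_h(x)}\le\sqrt J$ for every dual solution $h$.

Conversely, let $F_0$ be (8) with $\delta=0$. Optimizing the total mass shows that the infimum of $F_0$ over flows is $2\sqrt J$. This is a feasible convex problem on the open positive orthant, with linear equality constraints and a finite value. It therefore has Lagrange multipliers $h$ [17, Theorem 28.2], so that
$$2\sqrt J=\inf_{\eta>0}\sum_x\Big(\gamma_h(x)\eta(x)+\frac{\sigma^2(x)}{\eta(x)}\Big),$$
with no flow constraint on the right. Finiteness forces $\gamma_h\ge0$, and the right side then equals $2\sum_x\sigma(x)\sqrt{\gamma_h(x)}$.

**Part 2.** The gaps of every dual solution vanish on $\mathcal X^*$. Since $\rho^*$ is the unique optimum, strict complementary slackness [18, Section 7.9] gives a dual solution whose gaps are positive everywhere else.

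**Part 3.** Let $\sigma_i^2(x)$ be the variance in the definition of $V_i$. Then $\sigma\le\sum_i\rho_{-i}\sigma_i$, and
$$\sum_x\rho_{-i}(x)\sigma_i(x)\sqrt{\gamma_h(x)}\le\sqrt{V_i\langle\rho_{-i},\gamma_h\rangle},\qquad \langle\rho_{-i},\gamma_h\rangle=g-\langle\rho_{-i},R\rangle\le g-g_{-i}.$$

**Part 4.** Every policy visits all states. Hence a dual solution solves the Poisson equation of the optimal policy, and it is unique up to a constant. The transition matrix of a policy contracts spans by the factor $1-\alpha S$, so $h_{-i}$ has span at most $\bar R/(\alpha S)$. The variable in the definition of $V_i$ then ranges over an interval of length at most $2\bar R/(\alpha S)$, which gives $V_i\le\bar R^2/(\alpha S)^2$. Now use part 3 and $u_i^*\le1$. ∎

## Appendix D. Proof of Lemmas in Section 5

Lemmas 6–9, used from here on, are proved in Appendix H.

### D.1 Proof of Lemma 1

(a) By Lemma 6(a), $\sigma$ is bounded. The occupancy measure of the uniform policy is bounded below, so $\inf F_\delta\le C$. Every flow has $\langle\eta,g-R\rangle\ge0$, and therefore
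$$F_\delta(\eta)\ge\delta\sum_x\big(\eta(x)+1/\eta(x)\big).$$
This gives the existence of a minimizer and the stated bounds. The two sums are equal because $\lambda=1$ minimizes $F_\delta(\lambda\eta_\delta)$.

(b) By Theorem 1, there is a flow of $P$ at which $F_0$ is arbitrarily close to $2\Gamma$. Keep its mass and policy, and pass to $P'$. By Lemmas 6(c) and 7, the value of (8) at this flow is continuous at $(\mathcal M,0)$.

(c) On the box in (a), passing between the two markets while keeping mass and policy changes (8) by at most $Cd/\delta$, again by Lemmas 6(c) and 7. Applying this in both directions gives the first claim and $F'_\delta(\tilde\eta)\le\min F'_\delta+Cd/\delta$. On $\{0<\eta\le C/\delta\}$, the Hessian of $F'_\delta$ is at least a constant times $\delta^4$ times the identity. The second claim follows by strong convexity. ∎

### D.2 Proof of Lemma 2

(a) By Hoeffding's inequality and a union bound, w.o.p. each relevant average over the first $j$ visits to a pair has error at most $C\log k/\sqrt j$, for all $j\le k^6$.

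By Lemma 8, w.o.p. the uniform phase of episode $k-1$ visits each pair at least $k^2/C$ times. So w.o.p. $\hat P$ has the support of $P$ and $\hat P\ge P/2$. This holds simultaneously in all episodes $j\in[k/2,k]$, and in these episodes Lemma 1(a) applies to the empirical market with a fixed constant, whatever the reports are.

Thus the entries of $\hat\zeta_j$ and their reciprocals are $\widetilde{\mathcal O}(1)$. By Lemmas 6(c) and 8, the design phase of episode $j$ lasts $\widetilde{\mathcal O}(k^3)$ rounds and w.o.p. visits each pair at least $k^3/\log^Ck$ times. Summing over $j<k$ gives at least $k^4/\log^Ck$ visits, which proves (a).

(b) The first two phases contribute $\widetilde{\mathcal O}(k^3)$. In the greedy phase, with the Bellman solution $\hat h$,
$$\hat R(x^t)-\hat g=\big[\hat h(s^t)-\hat h(s^{t+1})\big]+\big[\hat h(s^{t+1})-P\hat h(x^t)\big]+(P-\hat P)\hat h(x^t).$$
The span of $\hat h$ is bounded by Lemma 6(a). Over at most $6k^5$ rounds, the three terms sum to $\mathcal O(1)$, $\widetilde{\mathcal O}(k^{5/2})$ and $\widetilde{\mathcal O}(k^3)$, by telescoping, Azuma's inequality and (a), respectively.

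(c) The increment of $U_i^0$ in round $t$ is
$$\hat R(x^t)-\hat g_{-i}+\big(\xi_i^t-r_i(x^t)\big)+(r_i-\hat r_i)(x^t).$$
Apply (b), Azuma's inequality and (a). ∎

When all bidders are truthful, Lemmas 2 and 6(b) also give the following. W.o.p., over every initial segment of episode $k$,
$$W_t\ \text{ and }\ U^0_{i,t}-tu_i^*\ \text{ change by }\ \widetilde{\mathcal O}(k^3).\tag{11}$$
Whenever we sum up to episode $K$, we use the w.o.p. events for $\sqrt K\le k\le K$. The earlier episodes contain at most $K^3$ rounds.

### D.3 Proof of Lemma 3

**Visit counts.** By Lemmas 2(a) and 7, w.o.p. the empirical market in episode $k$ is regular, with optimal support $\mathcal X^*$. Each recurrent class of the greedy policy has zero empirical gaps, so it is optimal for $(\hat P,\hat R)$ and equals $\mathcal X^*$. Since $\hat P$ and $P$ have the same support, the greedy policy has one recurrent class under $P$, with occupancy measure $\rho^*$.

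By Lemma 8, w.o.p. the greedy phase visits $x$ a number of times equal to $\rho^*(x)$ times its length, up to $\widetilde{\mathcal O}(k^{5/2})$. By Lemma 8 and Lemma 1(c) with $d=\widetilde{\mathcal O}(k^{-2})$, the design phase visits $x$ a total of $4k^3\zeta_k(x)+\widetilde{\mathcal O}(k^2)$ times. Hence the counts after episode $K$ satisfy
$$N_K(x)=\nu_K(x)+m_K\,\rho^*(x)+\widetilde{\mathcal O}(K^{7/2}),\tag{12}$$
where $m_K\sim K^6$ is the number of greedy rounds. Since $\langle\rho^*,g-R\rangle=0$, the formula for $W_T$ follows from (12), Azuma's inequality and (11).

**Estimation error.** Let $\hat\chi_K$ be the value of $\chi$ in the empirical market formed after episode $K$. The pairs in $\mathcal X^*$ have order $K^6$ samples, so their errors are $\widetilde{\mathcal O}(K^{-3})$. All errors are $\widetilde{\mathcal O}(K^{-2})$. As $\psi_x$ is additive in the coordinates of $\omega$, its mean in the empirical market is its sample mean. Lemma 7 gives
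$$\hat\chi_K-\chi=\sum_{x\notin\mathcal X^*}\frac1{N_K(x)}\sum_{j\le N_K(x)}\psi_x(\omega_{x,j})+\widetilde{\mathcal O}(K^{-3}).$$
By Hoeffding's inequality, w.o.p. the partial sum up to $\nu_K(x)$ is $\widetilde{\mathcal O}(K^2)$. Likewise, w.o.p. it changes by $\widetilde{\mathcal O}(K^{7/4})$ as the upper limit moves over the range allowed by (12). Since $1/\nu_K(x)=\widetilde{\mathcal O}(K^{-4})$,
$$\hat\chi_K-\chi=\Psi_K+\widetilde{\mathcal O}(K^{-9/4}).\tag{13}$$

**Payments.** By (11), the expression (9) is $\widetilde{\mathcal O}(k^4)$ w.o.p., so it is not clipped. Let
$$D_t^0=\frac{W_t}2+\sum_i\big(U^0_{i,t}-tu_i^*\big)$$
be the value that $D_t$ would have under base payments alone. Summing (9) over $i$, with $t=(k-1)^6$, gives
$$\sum_iz_i^{[k]}=D_t^0+t\,(\hat\chi_{k-1}-\chi).$$
By (10),
$$D_T=D_T^0-\lambda\sum_iz_i^{[K]}-(1-\lambda)\sum_iz_i^{[K-1]}.$$
By (11), $D^0$ changes by $\widetilde{\mathcal O}(K^3)$ over episodes $K-1$ and $K$. Substituting (13) completes the proof. All constants used are uniform on a small neighborhood. ∎

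## Appendix E. Proof of Theorem 2

Let round $T$ lie in episode $K$, so that $T^{2/3}\sim K^4$. Rewards and payments are bounded, so the failure of a w.o.p. event contributes $o(1)$ to each expectation below.

### Expected Regret

It suffices to consider true markets $\mathcal M_T\to\mathcal M$. Lemma 1(a) gives
$$\langle\zeta_k,g-R\rangle\le w_k\Gamma_{\delta_k}^{2/3},\qquad\sum_x\frac{\sigma^2(x)}{\zeta_k(x)}\le\frac{\Gamma_{\delta_k}^{4/3}}{w_k}.$$
Uniformly for $\sqrt K\le k\le K$, we have $w_k\sim w_K$, and Lemma 1(b) gives $\Gamma_{\delta_k}\le\Gamma+o(1)$, where $\Gamma=\Gamma(\mathcal M)$. The weights $4k^3$ in this range sum to $(1+o(1))K^4$, and the earlier terms of $\nu_K$ are $\widetilde{\mathcal O}(K^2)$. Using the convexity of $y\mapsto1/y$ for the second bound, we obtain
$$\langle\nu_K,g-R\rangle\le K^4w_K\big(\Gamma^{2/3}+o(1)\big),\qquad\mathrm{Var}\,\Psi_K\le\frac{\Gamma^{4/3}+o(1)}{K^4w_K}.\tag{14}$$

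Take the mean tuning. The variable $K^2\Psi_K$ is a sum of independent centered terms of size $\widetilde{\mathcal O}(K^{-2})$, and its variance is bounded. It is therefore uniformly integrable. By Lindeberg's theorem, each subsequential limit is a centered normal law with variance at most $\Gamma^{4/3}/w^\circ$. Lemma 3 and the convexity and monotonicity of $\ell$ now give
$$\limsup_TT^{-2/3}\,\mathbb EL_T\le\mathbb E\,\ell\big(w^\circ\Gamma^{2/3},\ \Gamma^{2/3}Z/\sqrt{w^\circ}\big)=c_\kappa\Gamma^{2/3}.$$

### Pathwise Regret

Take the path tuning. By the Borel–Cantelli lemma, almost surely the conclusion of Lemma 3 holds for all large $K$. Then (14) and Lemma 9 give
$$W_T\le\big(\bar w\,\Gamma^{2/3}+o(1)\big)a_T,\qquad|D_T|\le\big(\Gamma^{2/3}/\sqrt{\bar w}+o(1)\big)a_T .$$
Part 2 follows from (1) and (7).

### Regret in General Markets

By (10), the total surcharge paid by a bidder up to round $T$ is at most $K^4e^{\sqrt{\log K}}=T^{2/3+o(1)}$ in absolute value. Summing (11) over the episodes proves part 3.

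### Approximate Individual Rationality

Reports are nonnegative, so $\hat g\ge\hat g_{-i}$. Summing Lemma 2(c) and subtracting the surcharge proves part 4.

### Approximate Truthfulness

Let $R'_{-i}$ be the sum of the mean reports of the players other than $i$. Put $g'_{-i}=g(R'_{-i})$ and $g'=g(r_i+R'_{-i})$. By Lemmas 2(a) and 6(b), whatever bidder $i$ does, her base payment in episode $k$ is w.o.p. equal to $g'_{-i}-R'_{-i}(x^t)+\widetilde{\mathcal O}(k^{-2})$. Her expected total utility is thus at most
$$\mathbb E\sum_{t\le T}(r_i+R'_{-i})(x^t)-Tg'_{-i}+T^{2/3+o(1)}\ \le\ T(g'-g'_{-i})+T^{2/3+o(1)},$$
where the inequality is (3).

If she is truthful, then w.o.p. $\hat g-\hat g_{-i}=g'-g'_{-i}+\widetilde{\mathcal O}(k^{-2})$. By Lemma 2(c), her expected total utility is then at least $T(g'-g'_{-i})-T^{2/3+o(1)}$. This proves part 5. ∎

## Appendix F. Proof of Theorem 3

Fix a regular market. If $\Gamma=0$, the claims follow from $L_T\ge W_T/2$ and (3). We assume $\Gamma>0$.

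### A Perturbation Whose Information Is Bounded by Regret

A *direction* is a family of functions $\varphi_x$ of the form in the exponent of (4), centered under $Q_x$. It is *admissible* if some dual solution $h$ for $R$ satisfies
$$\mathrm{Var}_{Q_x}(\varphi_x)\le\gamma_h(x)\quad\text{for all }x.$$
Put $\Gamma_\varphi=\sum_x\mathrm{Cov}_{Q_x}(\psi_x,\varphi_x)$.

Let $h$ attain (6), and take $\varphi_x=\sqrt{\gamma_h(x)}\,\psi_x/\sigma(x)$, or zero where $\sigma(x)=0$. This direction is admissible and has $\Gamma_\varphi=\Gamma$. By shrinking and rounding its nonzero blocks, we also obtain admissible directions with rational coefficients and $\Gamma_\varphi$ arbitrarily close to $\Gamma$.

Fix an admissible $\varphi$ with $\Gamma_\varphi>0$, and define $\mathcal M^\theta$ by $dQ^\theta_x\propto e^{\theta\varphi_x}dQ_x$. This preserves supports and the independence of the coordinates. Set
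$$I_T=\sum_{t\le T}\gamma_h(x^t),\qquad I_T'=\sum_{t\le T}\mathrm{Var}_{Q_{x^t}}(\varphi_{x^t})\le I_T .$$
Three facts hold for small $|\theta|$.

**(i)** Pairs with $\gamma_h(x)=0$, which include $\mathcal X^*$, are not perturbed. So $\rho^*$ keeps the value $g$, and the gaps of $h$, computed with $g$, remain at least $(1-C|\theta|)\gamma_h$. Hence $g$ remains the optimal value, and by (3),
$$W_T\ge(1-C|\theta|)I_T-|M_T|-C$$
for a $\mathbb P_\theta$-martingale $M_T$ with bounded increments.

**(ii)** By Lemma 7 and the constancy of $g$, the function $\chi(\theta)$ is smooth, with $\chi'(0)=\Gamma_\varphi$.

**(iii)** The log-likelihood ratio of the history is
$$\Lambda_T(\theta)=\sum_{t\le T}\Big(\theta\varphi_{x^t}(\omega^t)-\log\int e^{\theta\varphi_{x^t}}dQ_{x^t}\Big).$$
Its second derivative is minus the sum of the variances of the $\varphi_{x^t}$ under $Q^\theta_{x^t}$. Therefore $|\Lambda_T''(\theta)+I_T'|\le C|\theta|I_T$.

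### Expected Regret

**Lemma 4.** *Let $\Theta\subset\mathbb R$ have Lebesgue density one at $0$. For any algorithms, which may depend on $T$,*
$$\liminf_T\ \sup_{\theta\in\Theta}\ T^{-2/3}\,\mathbb E_\theta L_T\ge c_\kappa\Gamma_\varphi^{2/3}.$$

*Proof.* Fix large numbers $M$ and $H$. Write $\theta=uT^{-1/3}$, $\bar I=T^{-2/3}I_T$ and $e=T^{-2/3}(O_T-T\chi(0))$. Both $\bar I$ and $e$ are functions of the history. Define
$$X(u)=\min\{M,\ \ell(\bar I,\Gamma_\varphi u-e)\}\in[0,M].$$
By (2), (i) and (ii), uniformly for $|u|\le H$,
$$T^{-2/3}\,\mathbb E_\theta L_T\ge\mathbb E_\theta X(u)-o(1).\tag{15}$$

Let $\mu$ be the density of $N(0,M^2)$, let $H_T=T^{1/10}$, and let $\mathcal E=\{\bar I\le2M\}$. Outside $\mathcal E$ we have $X\equiv M$. On $\mathcal E$, fact (iii) shows that $\Lambda_T(uT^{-1/3})$ is quadratic in $u$ for $|u|\le H_T$, up to an error $\mathcal O(H_T^3T^{-1/3})=o(1)$. Hence, uniformly on this range,
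$$\mu(u)\,e^{\Lambda_T(uT^{-1/3})}=(1+o(1))\,\Xi\,p(u).\tag{16}$$
Here $\Xi$ does not depend on $u$, and $p$ is a normal density with some mean $m$ and variance between $(\bar I+M^{-2})^{-1}$ and $M^2$.

The absolute value of a normal variable decreases stochastically when it is centered, and again when its variance is then reduced. Thus $\int pX\,du\ge c(M)$, where
$$c(M)=\min_{w\ge0}\ \mathbb E\min\Big\{M,\ \ell\big(w,\Gamma_\varphi Z/\sqrt{w+M^{-2}}\big)\Big\}\le M.$$
We claim that, uniformly on $\mathcal E$,
$$\int_{-H}^{H}p\,(M-X)\,du\le\big(M-c(M)+o(1)\big)\int_{-H_T}^{H_T}p\,du .$$
If $|m|\le H_T/2$, the last integral is $1-o(1)$, and the claim follows. Otherwise, moving any $u\in[-H,H]$ one unit toward $m$ multiplies $p(u)$ by at least $\exp((H_T/2-H-1)/M^2)$. The left side is then $o(1)$ times the last integral.

Multiply the claim by $\Xi\,\mathbf 1_{\mathcal E}$, apply (16), and take expectations under $\theta=0$. This gives
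$$\int_{-H}^H\mu(u)\,\mathbb E_\theta[M-X(u)]\,du\le M-c(M)+o(1).$$
The set of $u\in[-H,H]$ with $uT^{-1/3}\notin\Theta$ has measure $o(1)$. By (15), the limit inferior in the lemma is therefore at least $c(M)-M\int_{|u|>H}\mu$.

Let $H\to\infty$ and then $M\to\infty$. The functions minimized in $c(M)$ are continuous, increase with $M$, and are at least $\min\{M,w/2\}$. So their minima converge to $\min_{w>0}\mathbb E\,\ell(w,\Gamma_\varphi Z/\sqrt w)=c_\kappa\Gamma_\varphi^{2/3}$. ∎

Taking $\Gamma_\varphi=\Gamma$ and a short interval $\Theta$ proves part 1 of the theorem.

### Pathwise Regret

**Lemma 5.** *Fix an algorithm and $0<c<\bar c_\kappa\Gamma_\varphi^{2/3}$. For almost every $\theta$ near $0$, we have $\mathbb P_\theta(\limsup_TL_T/a_T<c)=0$.*

*Proof.* Choose $\epsilon\in(0,1)$ so small that
$$b:=\frac{(c/\bar c_\kappa)^3}{(1-\epsilon)^3\,\Gamma_\varphi^2}\quad\text{satisfies}\quad b(1+\epsilon)(1+2\epsilon)^2\le1 .$$
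Choose $\theta_0$ so that, on $J=[-2\theta_0,2\theta_0]$, facts (i)–(iii) hold with $C|\theta|\le\epsilon$ and $\chi'\ge(1-\epsilon)\Gamma_\varphi$. Draw $\theta$ uniformly from $J$. It suffices to show that the event
$$\mathcal G=\{|\theta|\le\theta_0,\ \limsup_TL_T/a_T<c\}$$
has joint probability zero.

*Step 1: small regret traps $\theta$ in short intervals.* On $\mathcal G$, by (i), almost surely $\ell((1-\epsilon)I_T,D_T)\le ca_T$ for all large $T$. By homogeneity and (7), $\ell(w,d)\ge\bar c_\kappa(wd^2)^{1/3}$ for $w\ge0$. With $C_1=2c/(1-\epsilon)$, we obtain
$$I_T\le C_1a_T,\qquad|D_T|\le ca_T,\qquad(1-\epsilon)I_TD_T^2\le(c/\bar c_\kappa)^3a_T^3 .$$
Let $\hat\theta_T$ minimize $|T\chi(\cdot)-O_T|$ over $J$. By (2), $|\theta-\hat\theta_T|\le|D_T|/((1-\epsilon)\Gamma_\varphi T)$. So for all large $T$, the point $\theta$ lies in the closed interval $J_T$ with center $\hat\theta_T$ and radius
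$$\varrho_T=\min\Big\{\frac{c\,a_T}{(1-\epsilon)\Gamma_\varphi T},\ \sqrt{\frac{2b\log\log T}{I_T}}\Big\}.$$
This interval is a function of the history. When $I_T\le C_1a_T$, its radius lies between two positive constants times $a_T/T$.

*Step 2: the posterior has mass just outside each interval.* Define the shell
$$J_T'=\{\theta:\ (1+\epsilon)\varrho_T<|\theta-\hat\theta_T|\le(1+2\epsilon)\varrho_T\},$$
and suppose that it is contained in $J$. By (iii), the posterior density $p$ satisfies $(\log p)''\ge-(1+\epsilon)I_T$ on $J$.

Let $\theta^*$ maximize $p$ on $J_T$. By symmetry we may assume $\theta^*\ge\hat\theta_T$, so that $p'(\theta^*)\ge0$. On the right half of the shell, Taylor's theorem gives
$$p\ge p(\theta^*)\exp\Big(-\tfrac12(1+\epsilon)I_T(1+2\epsilon)^2\varrho_T^2\Big)\ge\frac{p(\theta^*)}{\log T}.$$
This half has length $\epsilon\varrho_T$, while $J_T$ has length $2\varrho_T$. Hence
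$$\mathbb P(\theta\in J_T'\mid\text{history})\ge\frac{\epsilon}{2\log T}\ \mathbb P(\theta\in J_T\mid\text{history}).\tag{17}$$

*Step 3: these contributions are disjoint.* Let $T_j=q^j$ for a large integer $q$, and fix a large $j_0$. For $j\ge j_0$, let $\mathcal H_j$ be the event that $I_{T_i}\le C_1a_{T_i}$ for $j_0\le i\le j$ and that $J_{T_{j_0}},\dots,J_{T_j}$ have a common point in $[-\theta_0,\theta_0]$. This event is determined by the history up to $T_j$.

If $q$ and $j_0$ are large, then on $\mathcal H_j$ we have $J'_{T_j}\subset J$ and $(2+2\epsilon)\varrho_{T_j}\le\epsilon\varrho_{T_i}$ for $j_0\le i<j$. Each point of $J'_{T_j}$ is then within $\epsilon\varrho_{T_i}$ of $J_{T_i}$, so it is outside $J'_{T_i}$. The events $\mathcal H_j\cap\{\theta\in J'_{T_j}\}$ are therefore pairwise disjoint.

Put $\mathcal G_{j_0}=\bigcap_{j\ge j_0}\big(\mathcal H_j\cap\{\theta\in J_{T_j}\}\big)$. By (17),
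$$1\ge\sum_{j\ge j_0}\mathbb P\big(\mathcal H_j,\ \theta\in J'_{T_j}\big)\ge\mathbb P(\mathcal G_{j_0})\sum_{j\ge j_0}\frac{\epsilon}{2j\log q}.$$
The series diverges, so $\mathbb P(\mathcal G_{j_0})=0$. By Step 1, these events cover $\mathcal G$ up to a null set. ∎

### Almost Every Market

For rational $c>0$ and integer $T_0$, consider the measurable sets
$$\{\beta:\ \mathbb E_\beta L_T\le cT^{2/3}\text{ for all }T\ge T_0\},\qquad\{\beta:\ \mathbb P_\beta(\limsup_TL_T/a_T<c)>0\}.$$
By Fubini's theorem and the Lebesgue density theorem, almost every point of each set is a point of density one of that set along every line through it with rational direction. Discard the countably many exceptional null sets.

Let a remaining regular $\beta$ with $\Gamma>0$ belong to one of these sets. Apply Lemma 4 or Lemma 5 at $\beta$, with each admissible rational direction. This gives $c\ge c_\kappa\Gamma^{2/3}$ for a set of the first kind and $c\ge\bar c_\kappa\Gamma^{2/3}$ for a set of the second kind. Part 2 follows. ∎

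## Appendix G. Proof of Theorem 4

Let action $j\in\{1,2\}$ give the item to bidder $j$. The seller and the loser receive zero, and bidder 1 always values the item at 1. In the market $\mathcal M_v$, with $0<v<\frac12$, the reward of bidder 2 is Bernoulli$(v)$. In the market $\mathcal M'$, it is the constant $\frac12$. These markets are regular, with $\Gamma(\mathcal M_v)>0$ and $\Gamma(\mathcal M')=0$.

Let $N_T$ and $N_T'$ be the expected numbers of allocations to bidder 2 in $\mathcal M_v$ and $\mathcal M'$. In $\mathcal M'$ we have $\mathbb EL_T\ge\mathbb EW_T/2=N_T'/4$, so the hypothesis gives $N_T'=o(T^{2/3})$.

Choose $v$ at which the bound on $\mathbb EL_T$ in Theorem 3(2) holds with every integer $\kappa'\ge\kappa$ in place of $\kappa$. In $\mathcal M_v$ we have $W_T\ge0$ and $\mathbb EW_T\le N_T$. Replacing $\kappa$ by $\kappa'$ therefore increases $\mathbb EL_T$ by at most $\kappa'N_T$. If $N_T=o(T^{2/3})$, it follows that $c_{\kappa'}\le C_0$ for all $\kappa'$. This is impossible, because
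$$c_{\kappa'}\ge\min_{w>0}\max\Big\{\kappa'w,\sqrt{2/(\pi w)}\Big\}=(2\kappa'/\pi)^{1/3}.$$
Hence $\limsup_TT^{-2/3}(N_T-N_T')>0$.

In either market, bidder 2 can draw her reports from her reward law in the other market. This strategy is stationary, and it gives her the allocations and payments of the other market in distribution. Let $\Pi_T$ and $\Pi_T'$ be her expected total payments when she is truthful in $\mathcal M_v$ and $\mathcal M'$. The two gains add up to
$$\big[(vN_T'-\Pi_T')-(vN_T-\Pi_T)\big]+\big[(\tfrac12N_T-\Pi_T)-(\tfrac12N_T'-\Pi_T')\big]=(\tfrac12-v)(N_T-N_T').$$
So at least one of them has a positive limit superior after division by $T^{2/3}$. ∎

## Appendix H. Auxiliary Lemmas and Proofs

**Lemma 6.** *Consider kernels with a common communicating support and nonzero entries at least $p_0$, and rewards in $[0,\bar R]$. There is a constant $C$ for which the following hold.*

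(a) *Every dual solution has span at most $C$.*

(b) *The optimal average reward is $C$-Lipschitz in $(P,r)$.*

(c) *Let $\eta$ and $\eta'$ be flows of $P$ and $P'$ with the same mass and policy. Then each ratio $\eta'(x)/\eta(x)$ lies in $[1/C,C]$ and differs from 1 by at most $C\|P-P'\|_\infty$.*

*Proof.* (a) Normalize $\min h=0$. If $P(s'|s,a)>0$, then $\gamma_h\ge0$ gives $p_0h(s')\le h(s)+\bar R$. Every state is reached from a minimizer of $h$ in fewer than $S$ such steps.

(b) Let $\rho'$ be optimal for $(P',r')$, with value $g'$, and let $h$ be a dual solution for $(P,r)$, with value $g$. Since $\langle\rho',P'h-h\rangle=0$,
$$g'-g=\big\langle\rho',\ r'-r+(P'-P)h\big\rangle-\langle\rho',\gamma_h\rangle .\tag{18}$$
Drop the last term, use (a), and exchange the roles of the two models.

(c) By the Markov chain tree theorem, the stationary probabilities of an irreducible chain are proportional to sums of products of $S-1$ transition probabilities (see also [14]). Under a common policy, corresponding nonzero transition probabilities have ratios in $[p_0,1/p_0]$ that are within $\|P-P'\|_\infty/p_0$ of 1. ∎

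**Lemma 7.** *In a small neighborhood of a regular market, all markets are regular, and the supports of $\rho^*$ and $\rho_{-i}$ do not change. The functions $\psi_x$ do not depend on the choice of dual solutions. The quantities $\rho^*,\rho_{-i},g,g_{-i},\sigma^2$ are smooth functions of the kernel and the first two reward moments. For two markets $\mathcal M,\mathcal M'$ of the neighborhood at distance $d$,*
$$G'-G=\sum_x\mathbb E_{Q_x'}\psi_x+\mathcal O(d^2),\qquad|g'-g|\le Cd^*,$$
*where $d^*$ is the distance restricted to the pairs in $\mathcal X^*$.*

*Proof.* The states in the support of any $\rho\in\Delta(P)$ form a closed set under the actions in that support. So the support contains a recurrent class of a deterministic policy. It follows that every vertex of $\Delta(P)$ is the stationary measure of such a class.

These classes depend only on the support of $P$, and their stationary measures are rational functions of $P$. A strictly best class therefore remains strictly best nearby. On that class, a dual solution solves the Poisson equation, so it is unique up to a constant and depends smoothly on the parameters. Only these values enter (5).

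Finally, apply (18) to $R$ and to each $R_{-i}$. The last term vanishes because the optimal supports agree. For $R$, this gives the bound on $|g'-g|$. For $R_{-i}$, replace $\rho'_{-i}$ by $\rho_{-i}$, at a cost of $\mathcal O(d^2)$, and sum over $i$. ∎

**Lemma 8.** *Let a stationary policy induce a chain with one recurrent class, nonzero transition probabilities at least $p_1$, and occupancy measure $\rho$. Fix $x$, $m$ and $y\ge1$. From any initial state, with probability at least $1-2e^{-y}$, the number of visits to $x$ in the first $m'$ rounds is within $Cp_1^{-S}\sqrt{my}$ of $m'\rho(x)$ for all $m'\le m$.*

*Proof.* A fixed recurrent state is reached from every state in expected time at most $Sp_1^{-S}$. So the Poisson equation for the indicator of $x$ has a solution bounded by this number. The centered count is then a telescoping sum plus a martingale with increments $\mathcal O(Sp_1^{-S})$. Apply the maximal form of Azuma's inequality. ∎

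**Lemma 9.** *In a fixed regular market, almost surely $|\Psi_K|\le(1+o(1))\sqrt{2\,\mathrm{Var}(\Psi_K)\log\log K}$.*

*Proof.* Discard the pairs with $\sigma(x)=0$, and write $v_K=\mathrm{Var}\,\Psi_K$. The integers $\nu_K(x)$ are nondecreasing in $K$ and lie in $[K,K^6]$ for large $K$.

Fix $q\in(1,2)$. Split the indices into consecutive blocks, starting a new block as soon as some $\nu_K(x)$ exceeds $q$ times its value at the start $K_j$ of the current block. Each new block multiplies $\prod_x\nu_K(x)$ by at least $q$, so $j=\mathcal O(\log K_j)$. With $y_j=q\log\log K_j$, we thus have $\sum_je^{-y_j}<\infty$.

Write $\nu=\nu_{K_j}(x)$ and $\Sigma_x(m)=\sum_{i\le m}\psi_x(\omega_{x,i})$. By the maximal form of Bernstein's inequality and the Borel–Cantelli lemma, almost surely for all large $j$ and all $x$,
$$|\Psi_{K_j}|\le(1+o(1))\sqrt{2v_{K_j}y_j},\qquad|\Sigma_x(\nu)|\le2\sigma(x)\sqrt{\nu y_j},$$
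$$\max_{\nu\le m\le q\nu}|\Sigma_x(m)-\Sigma_x(\nu)|\le2\sigma(x)\sqrt{(q-1)\nu y_j}.$$
The linear terms in Bernstein's inequality are negligible because $y_j/\nu\to0$.

For $K$ in block $j$, the last two bounds give $|\Psi_K-\Psi_{K_j}|\le4SA\sqrt{(q-1)v_{K_j}y_j}$. Also $v_{K_j}\le qv_K$ and $y_j\le q\log\log K$. Letting $q\downarrow1$ along a sequence completes the proof. ∎
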